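# Feedback without a Simulator: A Square-Root Law for the Goldilocks Regime

Claude

*Autonomous unpublished manuscript*

## Abstract

Spencer et al. (2021) identified a "Goldilocks" regime of imitation learning, in which the policy class has error $\epsilon$ but the learner-to-expert density ratio is at most $C$. Behavior cloning can amplify the error by a factor $C$ there. Their algorithm ALICE removes this factor by estimating the ratio in a simulator. We ask how much of the factor can be removed with no simulator.

If the expert recovers from a perturbation in one step, the optimal amplification is of order $\sqrt C$. More generally, for horizon $T$, recovery time $k$ and disadvantage bound $u$, the minimax regret that remains as the number of demonstrations grows is

$$\Theta\Big(T\min\big\{1,\ \epsilon\min\{uC,\ \sqrt{ukC},\ T\}\big\}\Big).$$

The upper bound is attained by an ensemble that is trained on reweighted demonstrations and sometimes commits to one member when two members disagree. The lower bound covers all offline learners, including those that use memory or leave the policy class. Learners that return one policy from the class, or a plurality vote, do not obtain the square root.

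## 1 Introduction

Consider a cloned driver that brakes by mistake. Its own braking now appears in its input, so it brakes again. Spencer et al. (2021) explain this latching as covariate shift: the learner spends much of its time in states that are rare in the demonstrations. Their remedy is to find those states in a simulator and give them more weight in training.

A faithful simulator is often unavailable. Without one, a learner cannot tell which of its errors will latch, because the demonstrations never show what follows an error. This suggests that the behavior cloning (BC) bound, which is linear in the density ratio $C$, is the best possible offline guarantee.

We show that it can be improved whenever the expert recovers quickly. A learner can leave a latch without knowing that it is in one. It only needs to give the expert's behavior some probability there, and it can arrange this from demonstrations alone.

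We make three contributions:

1. We give an offline algorithm, UNLATCH, whose misspecification error scales with $\sqrt C$. Its sample complexity does not depend on the number of states or actions.
2. We prove a lower bound that matches this error in $T,C,u,k$ and $\epsilon$ simultaneously, up to an absolute constant.
3. We show that selecting one policy, or voting, still costs a factor $C$ when the expert recovers in one step.

## 2 Preliminaries: The Latching Problem

We consider a finite MDP with horizon $T$, an unobserved cost $c(s)\in[0,1]$ and a deterministic expert $\pi^*$. States include the time step. We are given a finite class $\Pi$ of deterministic policies, stationary or not. A *controller* $\kappa$ is any randomized, history-dependent rule for acting.

Write $\rho^t_\kappa$ for the state distribution of $\kappa$ at time $t$, and $\mu_t=\rho^t_{\pi^*}$. The *regret* of $\kappa$ is $J(\kappa)-J(\pi^*)$, where $J$ is expected total cost. Let $V$ be the expert's cost-to-go, and let $A(s,a)=c(s)+\mathbb E[V(s')\mid s,a]-V(s)$ be its disadvantage function. A *mistake* is an action that differs from the expert's, and $\ell(\pi,s)=\mathbf 1\{\pi(s)\ne\pi^*(s)\}$. Each time after $T$ has a single cost-free state, where all policies agree with the expert.

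We describe the Goldilocks regime by three conditions.

- **(C) Coverage.** $\rho^t_\kappa\le C\mu_t$ for all $\kappa$ and $t$.
- **(U) Disadvantage.** $A(s,a)\le u$ for all reachable $s$ and all $a$.
- **(E) Classification error.** For any roll-in controllers $\kappa_1,\dots,\kappa_T$, some $\pi\in\Pi$ has $\frac1T\sum_t\mathbb E_{s\sim\rho^t_{\kappa_t}}\ell(\pi,s)\le\epsilon$.

Condition (E) is the premise of a reduction to classification: error $\epsilon$ is attainable on any dataset that a simulator could generate.

**Theorem 1** (Spencer et al., 2021, Theorems 3 and 4). *Under (C) and (U), a policy with error $\epsilon$ on the expert's distribution has regret at most $\min\{uC,T\}\,T\epsilon$. A policy with error $\epsilon$ after reweighting by its own exact density ratios has regret at most $uT\epsilon$.*

The first bound is that of BC. The second is that of ALICE, and it matches DAgger (Ross et al., 2011).

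**Definition 1** ($k$-step recoverability). Two states at the same time are *twins* if both can be reached from one initial state. The expert is *$k$-step recoverable* if running it for $k$ steps from any two twins gives state distributions within total variation distance $1/2$.

This is a Dobrushin mixing condition, restricted to twins so that a context may persist through the episode. Spencer et al. define one-step recoverability as the ability to return close to the expert's distribution in one step. Their condition implies ours with $k=1$ when the recovering policy is the expert, the metric is total variation and the tolerance is at most $1/4$.

Every expert is $T$-step recoverable, and recoverability persists when $k$ increases. It also implies (U) with $u=2k$ (Appendix A.3). We therefore take integers $1\le u\le k\le T$ throughout.

An *offline learner* knows the state and action spaces, $\Pi$ and the numerical parameters. It receives $N$ independent expert trajectories and returns a controller. It has no other access to the dynamics or the expert.

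**Problem 1.** What regret can an offline learner guarantee as $N$ grows, uniformly over the size of the state space?

The uniformity rules out memorizing the expert state by state.

## 3 Earlier Work on Coverage and Misspecification

Foster et al. (2024) show that log-loss BC has strong guarantees when the expert is realizable. Rohatgi et al. (2025) compete with the best policy in the class, up to a constant factor, in trajectory-level Hellinger distance. A per-step error $\epsilon$ can make that squared distance of order $T\epsilon$, so in our setting the resulting regret bound is $T^2\epsilon$.

Other recent results use different resources or measure a different obstacle. Viano et al. (2026) obtain offline guarantees under coverage when the expert's value function is realizable. Espinosa-Dice et al. (2025) treat misspecification with access to the environment. H. Zhang et al. (2026) prove a coverage-dependent sample lower bound at horizon one. Seo et al. (2024) reweight BC offline by a distributionally robust objective.

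The closest result is that of Amortila et al. (2024). They remove the density ratio from the misspecification error of regression without seeing the test distribution. They need a predictor that is accurate at every point, which for deterministic classifiers means realizability. Under an average-error condition such as (E), we know of no offline guarantee that improves on $\min\{uC,T\}\,T\epsilon$, even for $k=1$.

Several of our tools are borrowed.

- The training rule is the Prod update (Cesa-Bianchi et al., 2007; see also Orseau et al., 2017).
- The inequality it enforces is a weighted form of the optimality condition for maximum likelihood mixtures (Lindsay, 1983).
- Sampling a policy and holding it is familiar from exploration (Osband et al., 2016). Brantley et al. (2020) use ensemble disagreement for imitation with environment access.
- Hiding latent states in a large random state space is standard in offline lower bounds (Foster et al., 2022).

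Our commitments resemble action chunking (T. Zhang et al., 2025; Lazzati et al., 2026), but they hold a closed-loop policy instead of a sequence of actions.

## 4 The Recovery Spectrum

The answer to Problem 1 is governed by

$$\Gamma=\min\{uC,\ \sqrt{ukC},\ T\}.$$

The table gives the regret in units of $T\epsilon$, for small $\epsilon$.

| Learner | General case | $u=k=1$, $C\le T$ |
|---|---|---|
| Offline, one policy or a vote (Theorems 1, 2) | $\Theta(\min\{uC,T\})$ | $\Theta(C)$ |
| Best offline learner (Theorems 3, 4) | $\Theta(\Gamma)$ | $\Theta(\sqrt C)$ |
| ALICE with exact ratios (Theorem 1) | at most $u$ | at most $1$ |

For long horizons there are three regimes.

### 4.1 Slow Recovery: $k\ge uC$

Here $\Gamma=uC$. Recovery is too slow to help, and BC is optimal among offline learners.

### 4.2 Intermediate Recovery: $u<k<uC$

Here $\Gamma$ is the geometric mean of the recovery time $k$ and the BC factor $uC$. The gain over BC is $\sqrt{uC/k}$.

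### 4.3 Fast Recovery: $k=u$

Here $\Gamma=u\sqrt C$. Even in this regime, no way of choosing a single policy realizes the gain. Below, $c_0>0$ is an absolute constant.

**Theorem 2** (Selection and voting). *Let $C\ge8$, $T\ge3u$ and $\epsilon>0$. Consider an offline learner that returns a possibly random member of $\Pi$, or a weighted plurality vote of members with a fixed tie-breaking order. For every $N$ there is a two-action, $u$-step recoverable instance satisfying (C), (U) and (E) on which its expected regret is at least*

$$c_0\,T\min\{1,\ \epsilon\min\{uC,T\}\}.$$

*Proof.* See Appendix A.2. ∎

## 5 Approach

We first give the intuition for $u=k=1$. Suppose an ensemble samples the expert's action with a small probability $p$ in some region. Fresh mistakes send the learner there at rate about $\epsilon$, and each visit lasts about $1/p$ steps. Its occupancy of the region is then at most about $\epsilon/p$.

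Now suppose a good policy in $\Pi$ is correct in that region. A likelihood objective tolerates such a small $p$ only if the region has expert mass at most about $p\epsilon$. Coverage then limits the occupancy to about $Cp\epsilon$. The smaller of these two bounds is at most $\sqrt C\epsilon$, whatever $p$ is.

For $k>1$, escape may require $k$ correct actions in a row. Both execution and training must account for this. Set

$$r=u/k,\qquad \lambda=\min\{1,(rC)^{-1/2}\}.$$

### 5.1 Executing an Ensemble

An ensemble is a distribution $q$ on $\Pi$. Its controller $\kappa_q$ is *free* whenever it is not carrying out a commitment. At a free time, in state $s$, it acts as follows.

1. Draw $\pi,\pi'$ independently from $q$.
2. If $\pi(s)\ne\pi'(s)$, then with probability $r$ *commit*: follow $\pi'$ for $k$ steps, starting with this one.
3. If there is no commitment, play $\pi'(s)$ for this step only.

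### 5.2 The UNLATCH Loss

A *window* $x_t=(s_t,\dots,s_{t+k-1})$ is a stretch of an expert trajectory. Let $g(\pi,x_t)$ indicate that $\pi$ agrees with the expert throughout the window. Define

$$m(s)=\mathbb E_{\pi\sim q}\ell(\pi,s),\qquad p(x)=\mathbb E_{\pi\sim q}g(\pi,x),$$

$$v(s)=\frac{m(s)}{\lambda+1-m(s)},\qquad w(x_t)=\frac{m(s_t)}{\lambda+p(x_t)}.$$

On a demonstration, the loss of $\pi$ is

$$L_q(\pi)=\frac1T\sum_{t=1}^T\Big[(3+v(s_t))\,\ell(\pi,s_t)+w(x_t)\big(1-g(\pi,x_t)\big)\Big].$$

Like ALICE-Cov, this reweights the cached demonstrations. The weights are large where the ensemble would be slow to escape, and computing them requires no rollouts. For $k=1$, $L_q$ is the gradient in $q$ of the average of $m-2(1+\lambda)\log(\lambda+1-m)$, which is a classification loss plus a smoothed log loss.

### 5.3 Iterative Training

**Algorithm 1** (UNLATCH)

1. Let $q_1$ be uniform on $\Pi$.
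2. For $i=1,\dots,N$, evaluate $L_{q_i}$ on demonstration $i$ and set
$$q_{i+1}(\pi)=q_i(\pi)\Big(1+\tfrac\lambda6\big(\mathbb E_{\pi'\sim q_i}L_{q_i}(\pi')-L_{q_i}(\pi)\big)\Big).$$
3. Return $\hat\kappa=\kappa_{q_I}$, with $I$ uniform on $\{1,\dots,N\}$.

**Theorem 3** (UNLATCH). *Under (C), (U), (E) and $k$-step recoverability,*

$$\mathbb E\,J(\hat\kappa)-J(\pi^*)\le 371\,T\Big(\Gamma\epsilon+\frac{uC\log|\Pi|}{N}\Big).$$

*If the algorithm is run with $u=1$, the right side with $u=1$ also bounds the expected number of on-policy mistakes, whether or not (U) holds.*

*Proof.* See Appendix A.3. ∎

The algorithm does not need to know $\epsilon$. As in Theorem 1, the proof uses coverage only for the controller that is returned. The second statement addresses on-policy expert mismatch, the metric that Spencer et al. propose for benchmarks. Its limiting per-step value is $O(\epsilon\min\{C,\sqrt{kC},T\})$.

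## 6 Lower Bound and Benchmarks

**Theorem 4** (All offline learners). *Let $1\le u\le k\le T$, $T\ge3u$, $C\ge8$ and $\epsilon>0$. There is a number $K$, depending only on these parameters, with the following property. For every $N$ and every offline learner, some $k$-step recoverable instance with $|\Pi|\le K$ satisfies (C), (U) and (E) and forces expected regret at least*

$$c_0\,T\min\{1,\Gamma\epsilon\}.$$

*For $u=1$, the same bound holds for the expected number of mistakes.*

*Proof.* See Appendix A.4. ∎

Since $K$ does not depend on $N$, and regret never exceeds $T$, Theorems 3 and 4 resolve Problem 1 for $C\ge 8$ and $T\ge 3u$.

The instances contain several rare situations, each requiring a different action. All are equally frequent in the demonstrations, but mistakes lead into only one of them. An offline learner has to guess which, whereas rollouts in a simulator reveal it (Appendix A.5). The family thus has the misspecification, coverage and adjustable difficulty that Spencer et al. ask of a benchmark, together with a known optimal order of offline regret.

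## 7 Discussion

With one-step recovery, demonstrations alone reduce error amplification from $C$ to $\sqrt C$. Any further reduction in the worst case requires more information, such as the density ratios that ALICE estimates. How a model is executed matters as well: replacing sampling by a plurality vote can bring back the factor $C$.

Our results assume a deterministic expert. Algorithm 1 enumerates $\Pi$ and takes $u,k,C$ as inputs. We have not optimized its constants or tested it empirically. Theorem 4 uses $O(1+\sqrt{uC/k})$ actions, and we have not determined the optimal rate for a fixed small action set.

## A Appendix

### A.1 The Latch Instances

Let $C\ge8$, and fix integers $n\ge1$, $D$ and $M$ with

$$1\le D\le\min\{C/8,\ T/(3u)\},\qquad 2\le M\le C,\qquad M(D+2)\le13C.\tag{1}$$

Put $H=u(D+2)$, $\alpha=\min\{\epsilon H/105,\,1/16\}$ and $\beta=8\alpha/C$. Then $H\le3uD\le T$ and $M\beta\le1/2$.

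**Latent states.** Divide the horizon into $\lfloor T/H\rfloor$ *epochs*. Each consists of *blocks* $0,\dots,D+1$ of $u$ steps, and has its own *secret* $j^*\in[M]$. The latent state $(z,f)\in\{0,\dots,M\}\times\{0,1\}$ is constant within a block, and the cost is $f$. In any leftover steps the latent state is $(0,0)$.

The action set is $[M]$. A *decision* is the last step of a block in which $z\ne0$. The expert plays $z$ at a decision and $1$ elsewhere.

**Dynamics.** Let $\nu_0$ put mass $\alpha/M$ on each nonzero $z$, and let $\nu$ put mass $\beta$ on each. Both put the remaining mass on $0$.

- Each epoch begins with a fresh $z\sim\nu_0$.
- At the end of block $0$, a mistake at a decision is *latching*. If there is none, the next $z$ is drawn from $\nu$.
- At the end of blocks $1,\dots,D$, a mistake made while $z=j^*$ is latching. If there is none, $z$ is redrawn from $\nu$ with probability $1/n$ and is otherwise kept.
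- After a latching mistake, the next block has $(z,f)=(j^*,1)$. In every other block, $f$ is an independent fair bit.

**Observed states.** Identify the set of latent states with a cyclic group $Z$. Fix an integer $B$ and a map $\phi:[T]\times[B]\to Z$. The MDP state is $(t,\xi,b,y)$, where $\xi$ is drawn uniformly from $[B]$ at each step and

$$b=\mathbf 1\{z\ne0\},\qquad y=(z,f)+\phi(t,\xi).$$

The cost, expert and dynamics decode $(z,f)$ from this state, so the MDP is fully observed. The learner is not given $\phi$ or the secrets.

**Policies.** A member of $\Pi$ chooses one action for each epoch. It plays that action at the epoch's decisions, which it recognizes from $(t,b)$, and plays $1$ elsewhere. Thus $|\Pi|=M^{\lfloor T/H\rfloor}$ for every $B$.

**Lemma 1.** *Every such instance satisfies (C), (U) and (E) and is $nu$-step recoverable. The law of the demonstrations does not depend on the secrets. The regret of any controller is $u/2$ times its expected number of latching mistakes.*

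*Proof.* The secrets affect only the transitions that follow mistakes, so they do not affect the demonstrations. A block has expected cost $u$ after a latching mistake and $u/2$ otherwise. This gives the regret identity. It also shows that every disadvantage is $0$ or $u/2$, proving (U).

Under the expert, each block-ending transition draws an entirely fresh latent state with probability at least $1/n$, regardless of the current state. Any $nu$ consecutive transitions contain $n$ such transitions or pass the last epoch. Two runs can therefore be coupled to meet with probability at least $1-(1-1/n)^n\ge1/2$.

For (C) it suffices to compare latent distributions. In block $0$ and in leftover steps, they are the same for all controllers. In other blocks, the expert gives mass $\beta/2$ to each $(j,f)$ with $j\neq0$, and mass at least $1/4$ to each $(0,f)$. For any controller, induction over these blocks gives

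$$\Pr(z=j)\le\beta\quad(j\notin\{0,j^*\}),\qquad \Pr(z=j^*)\le\alpha+\beta+D\beta/n.$$

The ratio is therefore at most $4$ when $z\ne j^*$. When $z=j^*$ it is at most $2(C/8+1+C/8)\le C$.

For (E), take the policy that chooses every secret. It errs only at decisions with $z\ne j^*$. Under any roll-ins, its errors in one epoch sum to at most

$$\alpha+(D+1)M\beta\le105\alpha\le\epsilon H.\qquad\blacksquare$$

Both lower bounds use the following consequence. If each epoch has at least $\alpha D/8$ latching mistakes in expectation, then

$$\text{regret}\ \ge\ \frac{T}{2H}\cdot\frac u2\cdot\frac{\alpha D}8\ \ge\ \frac{\alpha T}{96}.\tag{2}$$

### A.2 Proof of Theorem 2 (Selection and Voting)

Take $n=1$, $M=2$, $B=1$, any $\phi$, and $D=\lfloor\min\{C/8,T/(3u)\}\rfloor$. Then (1) holds and $H\ge\min\{uC,T\}/16$. A plurality vote of members of this class is again a member, so it suffices to treat selection.

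Draw the secrets independently and uniformly. By Lemma 1 they are independent of the returned policy. In each epoch, that policy makes a latching mistake in block $0$ with probability $\alpha/2$, independently of the secret. With probability $1/2$ its action differs from the secret, and it then makes $D$ further latching mistakes.

Thus (2) holds on average over the secrets, and hence for some choice of them. Substituting the value of $\alpha$ gives the theorem. ∎

### A.3 Proof of Theorem 3 (UNLATCH)

Apply the minimax theorem to the finite game between $\Pi$ and $T$-tuples of deterministic controllers. By (E), there is a distribution $q^\circ$ on $\Pi$, independent of the data, such that

$$\sum_{t=1}^T\max_\kappa\mathbb E_{s\sim\rho^t_\kappa}\ell^\circ(s)\le T\epsilon.\tag{3}$$

Here $\ell^\circ$ and $g^\circ$ denote the averages of $\ell$ and $g$ over $q^\circ$. We evaluate a function of a state on a window through the window's first state. We also write $\mu_t$ for the law of the expert's window at time $t$. For an ensemble $q$, put

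$$F=\sum_t\mathbb E_{\mu_t}[m],\qquad W=\sum_t\mathbb E_{\mu_t}\big[v(1-\ell^\circ)+wg^\circ\big].$$

**Step 1: Training controls $F+W$.** We show that the returned ensemble satisfies

$$\mathbb E[F+W]\le12T\Big(\epsilon+\frac{\log|\Pi|}{\lambda N}\Big).\tag{4}$$

The multiplier of $\pi$ in round $i$ is $1+y_i^+-y_i^-$, where

$$y_i^+=\frac{\lambda}{6T}\sum_t\big[3m-v(1-m)-wp+v(1-\ell)+wg\big],\qquad y_i^-=\frac{\lambda}{2T}\sum_t\ell.$$

Here $\ell,g$ refer to $\pi$, and $m,p,v,w$ refer to $q_i$. We have $v(1-m)\le m$, $wp\le m$ and $v,w\le1/\lambda$. Each bracket therefore lies between $m+v(1-\ell)+wg$ and $3+2/\lambda$. It follows that $y_i^+\in[0,1]$ and $y_i^-\in[0,1/2]$.

The multipliers are positive and have $q_i$-mean one, so every $q_i$ is a distribution. Moreover,

$$\log(1+y_i^+-y_i^-)\ge\log(1+y_i^+)+\log(1-y_i^-)\ge y_i^+/2-2y_i^-.$$

Since $q_{N+1}(\pi)\le1$, we obtain $\sum_iy_i^+\le4\sum_iy_i^-+2\log|\Pi|$ for every $\pi$. Average this over $\pi\sim q^\circ$ and take expectations, using that demonstration $i$ is independent of $q_i$. Multiplying by $6T/(\lambda N)$ and applying (3) gives (4).

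In Steps 2–5 the ensemble $q$ is fixed.

**Step 2: Regret is controlled by mistakes at free times.** Define, under $\kappa_q$,

$$U=\mathbb E\sum_{t\le T}\mathbf 1\{t\text{ is free}\}\,m(s_t).$$

Let $d(s)$ be the probability that two draws from $q$ disagree at $s$. Then $m(1-m)\le d\le2m$. At a free time, the mistake probability is $m$ and the commitment probability is $rd$.

Let $\Delta$ be the largest difference of $V$ between twins. Running the expert for $k$ steps from two twins and coupling the endpoints maximally gives $\Delta\le k+\Delta/2$. Hence $\Delta\le2k$. In particular, $A\le2k$ at reachable states.

The performance difference lemma (Kakade and Langford, 2002) states that regret equals $\mathbb E\sum_tA(s_t,a_t)$. It holds for any controller by telescoping. A commitment starting at time $t$ contributes, in conditional expectation,

$$\mathbb E\Big[\sum_{j=t}^{t+k-1}c(s_j)+V(s_{t+k})\Big]-V(s_t)\le k+\Delta\le3k.$$

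This holds because its endpoint is a twin of the expert's endpoint from $s_t$. A step outside the commitments contributes at most $u$ if it is a mistake, and $0$ otherwise. Therefore

$$J(\kappa_q)-J(\pi^*)\le(u+6kr)U=7uU.\tag{5}$$

Similarly, the expected number of mistakes is at most $(1+2kr)U$, which is $3U$ when $u=1$. Coverage gives

$$U\le CF.\tag{6}$$

**Step 3: A shadow expert.** We couple the learner to a trajectory $(s_t^*)$ with $s_1^*=s_1$, so that $s_t$ and $s_t^*$ are always twins. They are *together* when equal, and *apart* otherwise.

At each free time $t$, draw expert continuations $X=(X_t,\dots,X_{t+k})$ from $s_t$ and $X^*$ from $s_t^*$. Couple them so that $\Pr(X_{t+k}=X^*_{t+k})\ge1/2$, and so that $X=X^*$ if the states are together. Make the controller's random draws independently of $(X,X^*)$. These draws determine whether the next segment has length $1$ or $k$.

During that segment, the shadow follows $X^*$. The learner follows $X$ until it makes a mistake, and uses fresh transitions from then on. Unused parts of $X$ and $X^*$ are discarded. The controller's draws are independent of the continuations, so the shadow has the expert's law and the learner has the law of $\kappa_q$.

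Because $s_t^*\sim\mu_t$,

$$\mathbb E\sum_t\mathbf 1\{t\text{ is free, together}\}\,m(s_t)\le F.\tag{7}$$

Call a free time a *departure* if the two are together and the learner errs or commits. Since $m+rd\le3m$, the expected number of departures is at most $3F$. With no departure, the two trajectories coincide and there is no mistake. Hence

$$\text{the regret and the expected number of mistakes are each at most }3TF.\tag{8}$$

For a nonnegative function $h$ of a window, define

$$\langle h\rangle=\mathbb E\sum_{t\le T}\mathbf 1\{t\text{ is free, apart},\ X_{t+k}=X^*_{t+k}\}\ h(X_t,\dots,X_{t+k-1}),$$

where each term uses the continuations drawn at its own time $t$. Given the past, the endpoints meet with probability at least $1/2$. Together with (7), this gives

$$U\le F+2\langle m\rangle.\tag{9}$$

Given $s_t$, the window of $X$ is an expert continuation. Coverage and (3) therefore give

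$$\langle v(1-\ell^\circ)+wg^\circ\rangle\le CW,\qquad\langle\ell^\circ\rangle\le T\epsilon.\tag{10}$$

**Step 4: Two counting inequalities.** We claim that

$$r\langle mp\rangle\le3F,\qquad r\langle m(1-m)(1-g^\circ)\rangle\le T\epsilon.\tag{11}$$

For the first, condition on the past and on $(X,X^*)$ at a time counted by $\langle\cdot\rangle$. With probability $rmp$, the policy $\pi$ errs at $s_t$, the policy $\pi'$ is correct throughout the window, and the controller commits. The learner then follows $X$ to its end, so it is together with the shadow at time $t+k$.

The pair starts together and can separate only at a departure. Each such reunion is therefore preceded by its own departure, and the expected number of reunions is at most $3F$.

For the second, the commitment probability is at least $rm(1-m)$, independently of $X$. Also $1-g^\circ\le\sum_{j=t}^{t+k-1}\ell^\circ(X_j)$. Writing $X^{(t)}$ for the continuation drawn at time $t$, the left side is at most

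$$\sum_{j\le T}\ \mathbb E\sum_{j-k<t\le j}\mathbf 1\{\text{a commitment starts at }t\}\ \ell^\circ\big(X^{(t)}_j\big).$$

Fix $j$. Commitments last $k$ steps, so at most one starts in $(j-k,j]$. Let $\kappa_j$ run $\kappa_q$ until a commitment is about to start in this interval, and follow the expert from then on. On the event that it switches at time $t$, its state at time $j$ is distributed as $X^{(t)}_j$. The $j$th term above is thus at most $\mathbb E_{\rho^j_{\kappa_j}}\ell^\circ$. Summing over $j$ and applying (3) proves the claim.

**Step 5: Combining the bounds.** Write $1=\ell^\circ+g^\circ+(1-\ell^\circ-g^\circ)$. All three terms are nonnegative, since agreement on a window implies agreement at its first state. The AM–GM inequality gives

$$g^\circ\le\sqrt{g^\circ}\le\frac{\lambda+p}{4\lambda}+\frac{\lambda g^\circ}{\lambda+p},$$

$$1-\ell^\circ-g^\circ\le\sqrt{(1-g^\circ)(1-\ell^\circ)}\le\frac{(1-g^\circ)(\lambda+1-m)}{4\lambda}+\frac{\lambda(1-\ell^\circ)}{\lambda+1-m}.$$

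Multiplying the decomposition by $m$, we obtain on every window

$$m\le\ell^\circ+\frac m2+\frac{mp+m(1-m)(1-g^\circ)}{4\lambda}+\lambda\big[v(1-\ell^\circ)+wg^\circ\big].$$

Apply $\langle\cdot\rangle$, move $\langle m\rangle/2$ to the left, and use (9)–(11). The result is

$$U\le F+4T\epsilon+\frac{3F+T\epsilon}{\lambda r}+4\lambda CW.\tag{12}$$

**Step 6: Conclusion.** Suppose $rC\ge1$, and put $G=\sqrt{C/r}\ge1$. Then $1/(\lambda r)=\lambda C=G$ and $G/\lambda=C$. Inequality (12) gives $U\le G\,(4F+4W+5T\epsilon)$. By (4),

$$\mathbb E U\le53\,T\big(G\epsilon+C\log|\Pi|/N\big).$$

If $rC<1$, then $\lambda=1$, and (4) and (6) give the same bound with $C$ in place of $G$. We have $G\le C$ exactly when $rC\ge1$, and $uG=\sqrt{ukC}$. So (5) proves the theorem with $\min\{uC,\sqrt{ukC}\}$ in place of $\Gamma$.

It remains to treat $T\le\min\{uC,\sqrt{ukC}\}$. In this case $T/\lambda=\max\{T,T\sqrt{uC/k}\}\le uC$. Then (4) and (8) bound the expected regret by $36\,T(T\epsilon+uC\log|\Pi|/N)$.

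The statement about mistakes follows in the same way, with $3U$ in place of (5). ∎

### A.4 Proof of Theorem 4 (All Offline Learners)

Use Appendix A.1 with

$$n=\lfloor k/u\rfloor,\qquad D=\big\lfloor\min\{C/8,\ \sqrt{nC},\ T/(3u)\}\big\rfloor,\qquad M=\max\{2,\lceil4D/n\rceil\}.$$

Then $D\ge1$, $M\le2+4D/n\le C$, and $M(D+2)\le6D+12D^2/n\le13C$. So (1) holds. The instances are $k$-step recoverable because $nu\le k$. Since $n\ge k/(2u)$, we have $H\ge\Gamma/16$. Set $K=M^{\lfloor T/H\rfloor}$.

**Hiding the latent state.** Draw the secrets and all entries of $\phi$ independently and uniformly. Given the demonstrations, the secrets and the unused entries of $\phi$ remain independent and uniform.

The test episode uses a pair $(t,\xi)$ from the demonstrations with probability at most $NT/B$. At any other pair, $y$ is a fresh uniform symbol. We can therefore couple the test episode, with failure probability at most $NT/B$, to an idealized one in which every $y$ is independent noise. This changes the expected regret by at most $NT^2/B$. In the idealized episode, the bits $b$ are the controller's only information about the latent states.

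**One idealized epoch.** Everything observed before the epoch is independent of its secret and its initial $z$. Given $b=1$ in block $0$, the value $z$ is uniform on $[M]$. So the event $E$ of a latching mistake in block $0$ has probability $\alpha(1-1/M)\ge\alpha/2$. Given $E$ and the controller's observations through block $0$, the secret is still uniform.

Fix the controller's internal randomness and the future noise symbols. Let $a_1,\dots,a_D$ be the actions it would take at the ends of blocks $1,\dots,D$ if it kept observing $b=1$. Given $E$, this sequence is independent of $j^*$. Hence $Y=\#\{i:a_i=j^*\}$ has conditional mean $D/M$.

Draw in advance the coins of bias $1/n$ that trigger redraws. On $E$, the value $z$ stays at $j^*$ unless some block $i$ has both $a_i=j^*$ and a successful coin. By a union bound, this has conditional probability at most $D/(nM)\le1/4$. If it does not happen, the controller makes $D-Y$ further latching mistakes. Their conditional expected number is thus at least

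$$\tfrac34D-D/M\ge D/4.$$

Each epoch therefore has at least $\alpha D/8$ latching mistakes in expectation. By (2), the true expected regret is at least $\alpha T/96-NT^2/B$. This exceeds $\alpha T/100$ for large $B$, and some choice of $\phi$ and the secrets attains the average. Finally, $\alpha\ge\min\{1,\Gamma\epsilon\}/1680$.

For $u=1$, Lemma 1 shows that the expected number of mistakes is at least twice the regret. ∎

### A.5 Why a Simulator Helps on These Instances

For each $j\in[M]$, roll out the member of $\Pi$ that always chooses $j$. In any epoch, the law of $z$ in block $1$ is the same for all $j$, and it gives $j^*$ mass at least $\beta$. Only the choice $j=j^*$ allows that mass to be redrawn. So the probability of observing $b=0$ in block $2$ is larger for $j^*$ than for every other choice, by at least $\beta/(2n)$.

This gap does not depend on $B$. By Hoeffding's inequality, a number of rollouts independent of the size of the state space identifies all the secrets with high probability. The resulting policy has regret at most $uT\epsilon$, by the proof of Lemma 1.
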